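# On the grid independent convergence of subdomain deflation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the conjugate gradient method with one piecewise constant deflation vector per subdomain and a block diagonal preconditioner. The problem is cell-centered diffusion in dimension $d\ge 2$, with mesh width $h$, cubic subdomains of width $H$, and a coefficient that is constant on each subdomain. Already for the Poisson equation, the effective condition number grows at least like $H/h$, however the blocks are chosen. We show that the number of iterations need not grow at all. For suitable blocks, and in exact arithmetic, it is bounded independently of $H/h$, of the number of subdomains and of the size of the jumps, provided the coefficient is quasi-monotone. For arbitrary jumps the bound is $O(\sqrt{\log (H/h)})$. For periodic problems in two dimensions, no periodic block diagonal preconditioner improves on this order in the worst case.

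Mathematics Subject Classification: 65F08, 65F10, 65N55

Keywords and Phrases: deflation, conjugate gradients, block diagonal preconditioners, eigenvalue clusters, discontinuous coefficients

## 1. Background: deflation and block preconditioning

Subdomain deflation is one of the simplest ways of giving a parallel conjugate gradient iteration a coarse component. Let $Ax=b$ be a symmetric positive definite system whose unknowns are divided among subdomains $\Omega_1,\dots,\Omega_m$. Let the columns of $Z$ be the indicator vectors of the subdomains, let $\mathcal Z$ be their span, and put

$$A_c=Z^TAZ,\qquad P=I-AZA_c^{-1}Z^T .$$

One applies conjugate gradients, with a symmetric positive definite preconditioner $K$, to $PA\tilde x=Pb$, and takes $x_k=ZA_c^{-1}Z^Tb+P^T\tilde x_k$ as the approximate solution [16, 11]. We call $K$ *block diagonal* if it couples no two different subdomains. Such a preconditioner needs no communication.

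We identify a symmetric matrix $B$ with the form $B(x)=x^TBx$. Then

$$PA(x)=\min_{z\in\mathcal Z}A(x-z), \tag{1.1}$$

and the error satisfies

$$\|x-x_k\|_A\le \min_{q}\max_{\lambda}|q(\lambda)|\;\|x-x_0\|_A . \tag{1.2}$$

Here $q$ ranges over polynomials of degree at most $k$ with $q(0)=1$, and $\lambda$ over the nonzero eigenvalues of $K^{-1}PA$. For each $k$, equality holds for some initial error [12]. The ratio of the extreme nonzero eigenvalues is the effective condition number $\kappa_{\rm eff}$.

We consider the standard model problem. Divide a uniform grid of cells in dimension $d\ge2$ into a regular array of cubes, each with $\nu^d$ cells, where $\nu=H/h\ge2$. The domain is a union of $m$ of these cubes, and the diffusion coefficient on $\Omega_j$ is $\alpha_j>0$. Up to a scalar factor, cell-centered finite volumes give

$$A(x)=A^*(x)+\sum_F\beta_F\|[x]_F\|^2,\qquad A^*(x)=\sum_j\alpha_j\|\nabla x_j\|^2 . \tag{1.3}$$

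Here $x_j$ is the restriction of $x$ to $\Omega_j$, and $\nabla x_j$ lists its differences between adjacent cells of $\Omega_j$. If $F$ is the face between $\Omega_i$ and $\Omega_j$, then $x_{jF}$ denotes the values in the layer of $\Omega_j$ along $F$, and

$$[x]_F=x_{iF}-x_{jF},\qquad \beta_F=\frac{2\alpha_i\alpha_j}{\alpha_i+\alpha_j}.$$

Dirichlet conditions are imposed by setting $x=0$ and $\alpha=\infty$ on the cubes outside the domain.

Frank and Vuik [11] bound the deflated spectrum from below by that of the Neumann matrix $A^*$. This makes the convergence independent of $m$ as long as $\nu$ is fixed. They also suggest that better preconditioners could be built from the blocks of $A^*$. The question is how much of the dependence on $\nu$ such a preconditioner can remove.

The best bounds known to us for two-level methods with little or no overlap give a condition number of order $\nu$, and hence $O(\sqrt\nu)$ iterations [8, 10]; see [3] for sharpness. Substructuring methods such as balancing reach a condition number $O(\log^2\nu)$, and hence $O(\log\nu)$ iterations, for arbitrary jumps [5, 14]; see [4] for sharpness. They combine interface averaging with discrete harmonic coarse functions. Bounds independent of $\nu$ are classical if one allows a continuous coarse space and generous overlap, either between subdomains or on the interface [8, 17]. A recent survey is [6].

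In this article we show that piecewise constants and a block diagonal preconditioner suffice. Let $\gamma\ge1$ be the least number with the following property. Whenever a subdomain $\Omega_j$ and another cube $\Omega_i$, possibly outside the domain, share a vertex, they are joined by a chain of cubes at that vertex, in which consecutive cubes share a face and all coefficients are at least $\min(\alpha_i,\alpha_j)/\gamma$. The case $\gamma=1$ corresponds to the *quasi-monotone* coefficients of [7]. It includes constant coefficients and, on a rectangular domain, layered media of any contrast.

Throughout, $C$ denotes positive constants depending only on $d$.

**Theorem 1.1** *For every matrix (1.3) there is a symmetric positive definite block diagonal $K$ such that, in exact arithmetic, the deflated conjugate gradient method reduces the $A$-norm of the error by a factor $\varepsilon\in(0,1)$ in at most*

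$$C\sqrt{\min(\gamma,\log\nu)}\;\log(2/\varepsilon)$$

*iterations. The block $K_j$ depends only on $\nu$, the parity of the position of $\Omega_j$, and the coefficients of $\Omega_j$ and the cubes touching it.*

No estimate of $\kappa_{\rm eff}$ can prove this (Proposition 3.1). Our preconditioner in fact makes $\kappa_{\rm eff}$ very large, but it confines the spectrum to one well conditioned interval and $2^d+1$ narrow clusters. Theorem 5.1 shows that the factor $\sqrt{\log\nu}$ is necessary for periodic preconditioners in two dimensions.

## 2. Spectral bounds for graded preconditioners

We begin with two algebraic lemmas. The first uses a product of Chebyshev polynomials, a standard device for clustered spectra [2].

**Lemma 2.1** *Let $[a_k,b_k]$, $k=0,\dots,s$, be intervals with $0<a_k<b_k$, $b_0\le\dots\le b_s$ and $b_s\le\rho\min_k a_k$. Put $\zeta_k=(\sqrt{b_k}-\sqrt{a_k})/(\sqrt{b_k}+\sqrt{a_k})$. Suppose the positive integers $D_0$ and $D$ satisfy*

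$$2\zeta_0^{D_0}\le\tfrac12,\qquad 2\zeta_k^{D}\le\frac1{2\rho}\quad(1\le k\le s).$$

*Then there is a polynomial $q$ of degree $D_0(1+D)^s$ with $q(0)=1$ and $|q|\le\frac12$ on all the intervals.*

Proof. Let $r_k$ be the Chebyshev polynomial of $[a_k,b_k]$ with $r_k(0)=1$, of degree $D_0$ for $k=0$ and of degree $D$ otherwise. Its zeros lie in $[a_k,b_k]$, and $|r_k|\le1$ on $[0,b_k]$. On $[a_k,b_k]$ it is bounded by $\frac12$ if $k=0$, and by $1/(2\rho)$ otherwise.

Put $q_0=r_0$ and $q_k=q_{k-1}r_k^{\deg q_{k-1}}$. The new factor does not increase the modulus on the earlier intervals. On the $k$th interval each linear factor $1-\lambda/\lambda'$ of $q_{k-1}$ has modulus at most $\rho$, so $|q_k|\le2^{-\deg q_{k-1}}\le\frac12$ there. Take $q=q_s$. □

The second lemma produces clusters. It is a block version of the known relation between the eigenvalues of a graded matrix and its pivots [18]. For saddle point problems, block diagonal Schur complement preconditioners with few distinct eigenvalues appear in [15].

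Let $\mathbb R^n=V_1\oplus\dots\oplus V_p\oplus Y$. Let $B$ be positive semidefinite, and definite on $V_1+\dots+V_p$. Define the Schur complements

$$S_k(x)=\min_{y\in V_1+\dots+V_{k-1}}B(x-y)\quad(x\in V_k),\qquad R(x)=\min_{y\in V_1+\dots+V_p}B(x-y)\quad(x\in Y).$$

**Lemma 2.2** *Let $K_0$ be positive definite on $Y$. Suppose $B\le\Gamma S_k$ on each $V_k$, and $B\le\Gamma K_0$ on $Y$. Let $0<\tau\le1$ and $\delta=(p+1)\sqrt{\tau\Gamma}<1$. For $x=x^1+\dots+x^{p+1}$ with $x^k\in V_k$ and $x^{p+1}\in Y$, put*

$$K(x)=\sum_{k=1}^p\tau^{p+1-k}S_k(x^k)+K_0(x^{p+1}). \tag{2.1}$$

*Then each eigenvalue of the pair $(B,K)$ equals, up to a factor in $[(1-\delta)^2,(1+\delta)^2]$, either an eigenvalue of $(R,K_0)$ or one of $\tau^{-1},\dots,\tau^{-p}$.*

Proof. Block Gaussian elimination gives

$$B(x)=\hat B(y):=\sum_{k\le p}S_k(y^k)+R(y^{p+1}),\qquad y^k=x^k+\sum_{l>k}U_{kl}x^l .$$

Taking $x=x^l$ shows that $S_k(U_{kl}x^l)\le B(x^l)$. By the hypotheses, each block $U_{kl}$ therefore has $K$-norm at most $\sqrt{\tau\Gamma}$. Hence $\|y-x\|_K\le\delta\|x\|_K$, and the Rayleigh quotients $B(x)/K(x)$ and $\hat B(y)/K(y)$ differ by a factor in the stated range. The pair $(\hat B,K)$ is a direct sum with the listed eigenvalues. The Courant–Fischer theorem completes the proof. □

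Example. One tangential mode on an interface is modelled by

$$B=\begin{pmatrix}1+t&-1\\-1&1+t\end{pmatrix},\qquad \nu^{-1}\le t\le1 .$$

With Jacobi scaling the small eigenvalue is $t/(1+t)$, which sweeps out a long interval as $t$ varies. With $K=\mathrm{diag}\big(\tau(1+t),\,t(2+t)/(1+t)\big)$ and $\tau\nu$ small, the eigenvalues are relatively close to $1$ and $1/\tau$ for every $t$.

The difficulty in applying Lemma 2.2 to many subdomains is that the $S_k$ must be exactly block diagonal. Eliminating subdomains in the usual way couples all their neighbors. Section 4 constructs spaces $V_k$ for which this does not happen.

## 3. Subdomain deflation

For a grid function $u$ on one cube put $\|u\|_\nu^2=\|\nabla u\|^2+\nu^{-2}\|u\|^2$. We use the standard discrete trace and Poincaré inequalities

$$\|u_F\|^2\le C\nu\|u\|_\nu^2,\qquad \min_{t\in\mathbb R}\|u-t\|_\nu\le C\|\nabla u\| . \tag{3.1}$$

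Together they give

$$\|u\|_\nu\le C\|\nabla u\|\quad\text{if $u_F$ has mean zero for some face $F$.} \tag{3.2}$$

The harmonic mean $\beta_F$ has the property

$$\beta_F\|[x]_F\|^2=\min_t\big(2\alpha_i\|x_{iF}-t\|^2+2\alpha_j\|x_{jF}-t\|^2\big), \tag{3.3}$$

where $t$ ranges over functions on the face. On a Dirichlet face, $t=0$ and the exterior term is omitted. With $N(x)=\sum_j\alpha_j\|x_j\|_\nu^2$, it follows from (1.1), (3.1) and (3.3) that

$$A^*\le PA\le A\le C\nu N,\qquad \min_{z\in\mathcal Z}N(x-z)\le CA^*(x). \tag{3.4}$$

The inequality $A^*\le PA$ is the key observation of [11].

### 3.1 The limit of condition number bounds

Eigenvectors of $K^{-1}PA$ with nonzero eigenvalue are $K$-orthogonal to $\mathcal Z$. The extreme nonzero eigenvalues are therefore the extreme values of

$$PA(x)\big/\min_{z\in\mathcal Z}K(x-z),\qquad x\notin\mathcal Z. \tag{3.5}$$

**Proposition 3.1** *(i) If two subdomains with a common face have the same coefficient, then every block diagonal $K$ has $\kappa_{\rm eff}\ge\nu/C$.*

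*(ii) For all coefficients, $\kappa_{\rm eff}\le C\nu$ is attained by blocks $K_j=\alpha_jLL^T$, where $L$ is a triangular factor with zero fill-in.*

Proof. (i) We use a change of sign, as in [9], and may assume $\nu\ge8$. Let $F$ be the face and $\alpha$ the common coefficient. Choose a product $u$ of piecewise linear functions, supported in the two subdomains and vanishing along their other faces. Take it even with respect to $F$ and odd in one tangential direction, with differences at most $C/\nu$ and $\|u_F\|^2\ge\nu^{d-1}/C$. Then $PA(u)\le C\alpha\nu^{d-2}$.

Now reverse the sign of $u$ on one subdomain. The denominator of (3.5) does not change. The new jump $\pm2u_F$ is orthogonal to constants, so the numerator is at least $4\alpha\|u_F\|^2$.

(ii) This is a factorization of modified type [13], based on the Neumann block. Index the cells by $s\in\{1,\dots,\nu\}^d$, and let $G$ consist of the cells with some coordinate equal to 1. Define $f=L^Tu$ by

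$$f_s=\nu^{-1/2}u_s\quad(s\in G),\qquad f_s=u_s-\frac1d\sum_{a=1}^du_{s-e_a}\quad(s\notin G).$$

By (3.1), $K\le CN$, so (3.5) is at least $1/C$. For $s\notin G$,

$$2d\,u_sf_s=\sum_a\big[(u_s-u_{s-e_a})^2+u_s^2-u_{s-e_a}^2\big].$$

Sum this over the cells $s\notin G$ with $s_1\le t$, and use $\sum_Gu_s^2\le\nu\|f\|^2$. The sum telescopes, and gives

$$\sum_{s_1=t}u_s^2\le2\nu\|f\|^2+2d\|u\|\|f\|.$$

Summing over $t$ gives $\|u\|\le C\nu\|f\|$. The telescoped identity for $t=\nu$ then gives $\|\nabla u\|^2+\sum_F\|u_F\|^2\le C\nu\|f\|^2$. By (3.3), $PA\le A\le C\nu K$. □

Thus, in terms of the order of $\kappa_{\rm eff}$, no block diagonal preconditioner for the Poisson equation improves on a zero fill-in factorization. Part (ii) also proves Theorem 1.1 for bounded $\nu$. For the rest of Sections 3 and 4 we assume $\nu\ge\nu_0$, where $\nu_0$ is sufficiently large and depends only on $d$.

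### 3.2 An orthogonal splitting by vertices

We use the smooth projections of Coifman and Meyer; see [1]. Let $\vartheta$ be continuous on $[0,1]$, equal to $0$ on $[0,\frac14]$, equal to $\pi/2$ on $[\frac34,1]$, and linear in between. Put $\vartheta_s=\vartheta((s-\frac12)/\nu)$. On $\mathbb R^\nu$ define

$$(\Pi_0u)_s=\cos\vartheta_s\,(\cos\vartheta_s\,u_s+\sin\vartheta_s\,u_{\nu+1-s}),\qquad \Pi_1=I-\Pi_0 .$$

Since $\vartheta_{\nu+1-s}=\pi/2-\vartheta_s$, these are complementary orthogonal projections. We have $\Pi_0u=u$ on the first quarter of the indices, and $\Pi_1u=u$ on the last quarter.

For a vertex $v\in\{0,1\}^d$ of the cube put $\Pi_v=\Pi_{v_1}\otimes\dots\otimes\Pi_{v_d}$. These projections sum to the identity. Each is a sum of $2^d$ reflections multiplied by bounded functions with differences $O(1/\nu)$. Hence

$$\|\Pi_vu\|_\nu\le C\|u\|_\nu . \tag{3.6}$$

Moreover,

$$(\Pi_vu)_F=\Pi_v^Fu_F\quad\text{if }v\in F,\qquad(\Pi_vu)_F=0\quad\text{if }v\notin F, \tag{3.7}$$

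where $\Pi_v^F$ is the product of the tangential factors. The projections $\Pi_v^F$, $v\in F$, have mutually orthogonal ranges, and they are the same on both sides of $F$.

Let $Q_F$ be the orthogonal projection onto the span of the $2^{d-1}$ vectors $g_{vF}=\Pi_v^F\mathbf 1$. It commutes with each $\Pi_v^F$, and its range contains the constants. We call the vectors $\mu_F(u)=Q_Fu_F$ the *moments* of $u$. For any collection $\mu=(\mu_F)$ with $\mu_F$ in the range of $Q_F$, we write $\|\mu\|^2=\sum_F\|\mu_F\|^2$.

The $g_{vF}$ are orthogonal and bounded, have differences $O(1/\nu)$, and equal 1 on a fixed fraction of the face. Consequently the entries of $\mu_F$ are bounded by $C\nu^{(1-d)/2}\|\mu_F\|$, and its differences by $C\nu^{-(1+d)/2}\|\mu_F\|$.

**Lemma 3.2** *Let $\eta=\nu^{-1}\log\nu$. For any moments $\mu$ there is a function $u$ on the cube with*

$$\|u\|_\nu^2+\sum_F\|u_F-\mu_F\|^2\le C\eta\|\mu\|^2 .$$

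Proof. Let $r_F\ge\frac12$ be the distance from a cell center to $F$, measured in cells. Let $r$ be the second smallest of these $2d$ distances, and put $\theta_F=r_F^{-1}/\sum_{F'}r_{F'}^{-1}$. Differentiation gives $|\nabla\theta_F|\le C/r$. In the layer along $F$ we have $1-\theta_F\le C/r$.

The sum of $r^{-2}$ over the cube is at most $C\nu^{d-2}\log\nu$, and its sum over a face layer is at most $C\nu^{d-2}$. Extend each $\mu_F$ as a constant in the normal direction, and take $u=\sum_F\theta_F\mu_F$. The pointwise bounds on $\mu_F$ give the result. □

### 3.3 The energy of the deflation vectors

A piecewise constant function has roughly $\nu$ times the energy of a smoothed version of it. To make this precise, let $\Theta\ge1$ be the least number such that for every $z\in\mathcal Z$ there is a $y$ with

$$A(y)+N(y-z)\le\frac\Theta\nu A(z). \tag{3.8}$$

**Lemma 3.3** $\Theta\le C\min(\gamma,\log\nu)$.

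Proof. Let $z_j$ be the value of $z$ on $\Omega_j$, and let $t_F$ be the constant that attains the minimum in (3.3) for $x=z$. On $\Omega_j$ put $y_j=z_j+u$, where $u$ is given by Lemma 3.2 for $\mu_F=(t_F-z_j)\mathbf 1$. Estimate the jumps of $y$ by taking $t=t_F$ in (3.3). This gives

$$A(y)+N(y-z)\le C\eta\sum_j\sum_{F\subset\partial\Omega_j}\alpha_j\nu^{d-1}(t_F-z_j)^2\le C\eta A(z).$$

For the other bound, give each vertex the value of $z$ on an adjacent cube with the largest coefficient. This value is zero at boundary vertices. Let $y$ be the multilinear interpolant of the vertex values, evaluated at the cell centers. Let $\omega_j$ be the largest difference between $z_j$ and a vertex value of $\Omega_j$. Taking for $t$ in (3.3) the values of the interpolant on $F$, we obtain

$$A(y)+N(y-z)\le C\nu^{d-2}\sum_j\alpha_j\omega_j^2 .$$

The difference $\omega_j$ telescopes along a chain of at most $2^d$ cubes. Every face of this chain across which $z$ jumps has $\beta_F\ge\alpha_j/\gamma$, and each face occurs in a bounded number of chains. Hence $\nu^{d-1}\sum_j\alpha_j\omega_j^2\le C\gamma A(z)$. □

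## 4. Construction of the preconditioner

### 4.1 Extensions that decouple the vertices

We first work on one cube. Its *boundary cells* are those in a face layer. Let $W$ be the space of functions vanishing on the boundary cells. Let $T$ be the space of functions on the boundary cells whose moments all vanish. By (3.7), the $\Pi_v$ act on boundary values and preserve $T$. Thus $T=\bigoplus_v\Pi_vT$.

Let $\mathcal Ht$ be the extension of $t\in T$ that minimizes $\|\nabla\cdot\|$. Harmonic extensions belonging to different vertices are not orthogonal in energy. We make them orthogonal by adding interior functions, in the spirit of Schur's classical extension of a system of functions to an orthogonal one. The form

$$2^d\sum_v\|\nabla\mathcal H\Pi_vt\|^2-\|\nabla\mathcal Ht\|^2 \tag{4.1}$$

is positive semidefinite on $T$, by the Cauchy–Schwarz inequality. For $\nu\ge4d$ we have $\dim W=(\nu-2)^d\ge\nu^d/2\ge\dim T$. So there is a linear map $\mathcal B:T\to W$ for which $\|\nabla\mathcal Bt\|^2$ equals (4.1).

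Put $\mathcal E=\mathcal H+\mathcal B$. Since harmonic functions are orthogonal to $W$ in energy,

$$\|\nabla\mathcal Et\|^2=2^d\sum_v\|\nabla\mathcal H\Pi_vt\|^2 . \tag{4.2}$$

Let $E_{jv}$ be the copy of $\mathcal E\Pi_vT$ on $\Omega_j$, extended by zero, where $v$ is now regarded as a vertex of the array of cubes. Let $E$ be the direct sum of all the $E_{jv}$.

**Lemma 4.1** *If $v\ne v'$, then $E_{jv}$ and $E_{iv'}$ are $A$-orthogonal for all $i$ and $j$. Furthermore, $E$ is $A$-orthogonal to $\mathcal Z$.*

Proof. Consider the bilinear form of (1.3). The term $A^*$ vanishes on $E_{jv}\times E_{iv'}$: this is clear for $i\ne j$, and follows from (4.2) for $i=j$. On any face, the two jumps lie in the ranges of $\Pi_v^F$ and $\Pi_{v'}^F$, or one of them is zero. So the face terms vanish too.

For $z\in\mathcal Z$ we have $A^*z=0$, and $[z]_F$ is constant. The jumps of elements of $E$ have mean zero. This proves the second statement. □

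We next choose a complement of $E$. For each face $F$ of the cube and each vertex $v\in F$, take a nonnegative product of tent functions with the following properties:

- it is bounded by 1 and has differences $O(1/\nu)$;
- it vanishes in the layers of all other faces;
- its trace $b$ on $F$ is supported, in each tangential direction, in the quarter next to $v$, and $b^T\mathbf 1\ge\nu^{d-1}/C$.

Use the same traces on opposite faces. Then $\Pi_v^Fb=b$, so $Q_Fb=(b^T\mathbf 1)\,g_{vF}/\|g_{vF}\|^2$. The scalar multiplying $g_{vF}$ here lies between $1/C$ and $C$. Linear combinations of these functions therefore define a linear map $\mathcal D$ such that $\mathcal D\mu$ has moments $\mu$, and

$$\|\mathcal D\mu\|_\nu^2\le C\nu^{-1}\|\mu\|^2,\qquad\|(\mathcal D\mu)_F\|\le C\|\mu_F\| . \tag{4.3}$$

The trace $(\mathcal D\mu)_F$ depends only on $\mu_F$, through the same linear map on both sides of $F$.

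Every function $u$ on the cube now has a unique decomposition

$$u=\mathcal Et+\mathcal D\mu+w,\qquad t\in T,\quad\mu=\mu(u),\quad w\in W .$$

By (3.1) and (4.3), the function $u'=u-\mathcal D\mu$ satisfies $\|u'\|_\nu\le C\|u\|_\nu$. Since $\Pi_vu'$ is an extension of $\Pi_vt$, (4.2) and (3.6) give $\|\nabla\mathcal Et\|\le C\|u\|_\nu$. Therefore

$$\|\mu\|^2+\nu\|\nabla w\|^2\le C\nu\|u\|_\nu^2 . \tag{4.4}$$

Apply this decomposition to each $x_j$. Let $\pi x$ be the vector with parts $\mathcal D\mu_j+w_j$, and let $Y$ be the range of $\pi$. Then $\mathbb R^n=E\oplus Y$. Define

$$K_0(x)=\sum_j\alpha_j\big(2\|\mu_j\|^2+\nu\|\nabla w_j\|^2\big).$$

This form is block diagonal, has null space $E$, and satisfies $K_0(x)=K_0(\pi x)$. From (4.3), (4.4) and (3.2) we obtain

$$K_0(x)\le C\nu N(x),\qquad \nu N(\pi x)\le CK_0(x),\qquad\|[\pi x]_F\|\le C\|Q_F[x]_F\| . \tag{4.5}$$

### 4.2 The reduced problem

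After elimination of $E$, the deflated form becomes

$$R(x)=\min_{e\in E}PA(x-e)=\min_{e\in E,\ z\in\mathcal Z}A(x-e-z),\qquad x\in Y.$$

**Lemma 4.2** *The nonzero eigenvalues of $(R,K_0)$ on $Y$ lie in*

$$\Big[\frac1{C\nu},\frac{C\Theta}\nu\Big]\cup[1,1+C\eta].$$

Proof. *The lower bound.* The form $R$ vanishes on $\pi\mathcal Z$. An eigenvector $x$ with nonzero eigenvalue is therefore $K_0$-orthogonal to $\mathcal Z$. For every $e\in E$, (4.5) and (3.4) give

$$K_0(x)=\min_{z\in\mathcal Z}K_0(x-e-z)\le C\nu A^*(x-e)\le C\nu\,PA(x-e).$$

Hence $K_0(x)\le C\nu R(x)$.

*Comparison with a projection.* Put

$$Jx=\big(\beta_F^{1/2}Q_F[x]_F\big)_F,\qquad R_0(x)=\min_{z\in\mathcal Z}\|Jx-Jz\|^2 .$$

The vectors $\sqrt{2\alpha_j}\,\mu_{jF}$ are independent coordinates on $Y$, and $K_0$ is the sum of their squared norms and a term in the $w_j$. In these coordinates $J$ acts on each face by the row vector $\beta_F^{1/2}\big((2\alpha_i)^{-1/2},-(2\alpha_j)^{-1/2}\big)$, which has unit length. So $J$ has orthonormal rows, and $(R_0,K_0)$ has only the eigenvalues 0 and 1. We claim that

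$$R_0\le R\le R_0+C\eta K_0 . \tag{4.6}$$

The first inequality holds because $JE=0$ and $\|Jx\|^2\le A(x)$.

For the second, let $x\in Y$. Let $u$ be obtained by applying Lemma 3.2 to the moments of $x$ on each subdomain, and put $x'=x+u-\pi u$. Then $x'-x\in E$, and (4.5) gives $N(x')\le C\eta K_0(x)$. On each face,

$$x'_{jF}=u_{jF}+\big(\mathcal D(\mu_j-\mu(u_j))\big)_F .$$

By (4.3) it follows that

$$\|(I-Q_F)x'_{jF}\|=\|x'_{jF}-\mu_{jF}\|\le C\|u_{jF}-\mu_{jF}\| .$$

Since $I-Q_F$ annihilates constants, (3.3) and Lemma 3.2 give, for every $z\in\mathcal Z$,

$$A(x'-z)=A^*(x')+\|Jx-Jz\|^2+\sum_F\beta_F\|(I-Q_F)[x']_F\|^2\le\|Jx-Jz\|^2+C\eta K_0(x).$$

This proves (4.6). If $n_0$ is the dimension of the null space of $R_0$ in $Y$, then all but the lowest $n_0$ eigenvalues of $(R,K_0)$ lie in $[1,1+C\eta]$.

*The lowest $n_0$ eigenvalues.* Let $x\in Y$ with $R_0(x)=0$, so that $Jx=Jz$ for some $z\in\mathcal Z$. Then $A(z)=\|Jz\|^2\le K_0(x)$. Take $y$ from (3.8), and now put $u=x-z+y$. We have

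$$\|Ju\|^2=\|Jy\|^2\le A(y),\qquad N(u)\le2N(x)+2N(y-z).$$

By (4.5), $A(\pi u)\le CN(u)+C\|Ju\|^2$. The vector $\pi u-y$ differs from $x-z$ by an element of $E$. Hence

$$R(x)\le2A(\pi u)+2A(y)\le C\big(N(x)+N(y-z)+A(y)\big)\le\frac{C\Theta}{\nu}K_0(x).$$

By the Courant–Fischer theorem, the lowest $n_0$ eigenvalues are at most $C\Theta/\nu$. □

### 4.3 The convergence bound

Color the subdomains with $p=2^d$ colors, according to the parity of their positions. The cubes at any vertex then have different colors. Let $V_k$ be the sum of the spaces $E_{jv}$ over the subdomains of color $k$. We define $K$ by (2.1), with $B=PA$, the space $Y$ and form $K_0$ of Section 4.1, and $\tau=\nu^{-2}$.

**Theorem 4.3** *For $\nu\ge\nu_0$, the matrix $K$ is symmetric positive definite and block diagonal. The nonzero eigenvalues of $K^{-1}PA$ lie in*

$$\Big[\frac1{C\nu},\frac{C\Theta}\nu\Big]\ \cup\ \bigcup_{l=0}^{p}\nu^{2l}\big[1-C\nu^{-1/2},\,1+C\nu^{-1/2}\big]. \tag{4.7}$$

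Proof. Let $x\in V_k$, and let $y$ be supported on subdomains of other colors. Then $PA(x-y)\ge A^*(x-y)\ge A^*(x)$, so $S_k(x)\ge A^*(x)$. The traces of $x$ have mean zero, and (3.2) and (3.4) give

$$PA(x)\le C\nu N(x)\le C\nu A^*(x)\le C\nu S_k(x).$$

By (3.2), $PA$ is also definite on $E$. On $Y$ we have $PA\le C\nu N\le CK_0$, by (4.5). Thus $K$ is positive definite, and Lemma 2.2 applies with $\Gamma=C\nu$ and $\delta=C\nu^{-1/2}$. Together with Lemma 4.2 this gives (4.7).

It remains to show that $K$ is block diagonal. By Lemma 4.1, the restriction of $PA$ to $E$ equals that of $A$, and it is a direct sum over the vertices. The minimization defining $S_k$ can therefore be done at each vertex separately. A vertex belongs to at most one subdomain of color $k$, so $S_k$ is a direct sum of forms $S_{jv}$ on the individual spaces $E_{jv}$. The components of $x$ in these spaces and in $Y$ are computed subdomain by subdomain, and $K_0$ is block diagonal. Hence so is $K$. □

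Proof of Theorem 1.1. For $\nu<\nu_0$ use Proposition 3.1(ii). Otherwise use the $K$ of Theorem 4.3. Each $S_{jv}$ involves only the cubes at $v$, so $K_j$ depends only on the stated data.

Apply Lemma 2.1 to the intervals (4.7), with $s=p+1$ and $\rho=\nu^{2p+2}$. They are correctly ordered for large $\nu_0$, since $\Theta\le C\log\nu$. For the first interval we can take $D_0\le C\sqrt\Theta$. For the others $\zeta_k\le C\nu^{-1/2}$, so $D=4p+5$ suffices when $\nu_0$ is large. We obtain a polynomial $q$ of degree at most $C\sqrt\Theta$, with $q(0)=1$ and $|q|\le\frac12$ on (4.7). Insert $q^{\lceil\log_2(1/\varepsilon)\rceil}$ in (1.2) and use Lemma 3.3. □

## 5. Additional considerations

### 5.1 Sharpness for arbitrary jumps

The factor $\sqrt{\log\nu}$ has a simple origin. Two highly conducting squares that touch at a corner exchange a flux of order $\log\nu$, and $A_c$ does not see this.

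To prove a lower bound we use periodic boundary conditions on an $M\times M$ array of squares. Then $A$ and $A_c$ annihilate constants, $P$ is defined with the pseudo-inverse of $A_c$, and right hand sides are taken consistent. Formulas (1.1) and (1.2) remain valid. For even $M\ge4$, the proof of Theorem 1.1 is unchanged, and it gives a periodic $K$ when the coefficient is periodic.

**Theorem 5.1** *Let $d=2$. Let the coefficient be $\nu^2$ on the squares $(i,j)$ with $i\equiv j \pmod 3$, and 1 on the others. Fix any symmetric positive definite blocks of $K$ that repeat with period $\ell$ in both directions, where $3\mid\ell$. Suppose that $k$ iterations halve the $A$-norm of every initial error, on all sufficiently large arrays with $M=2^r\ell$. Then $k\ge\sqrt{\log\nu}/C$, where $C$ is independent of $K$ and $\ell$.*

Proof. Since (1.2) is attained, for each $M$ there is a polynomial $q$ of degree at most $k$, with $q(0)=1$ and $|q|\le\frac12$ on the nonzero spectrum. The spectra increase with $r$. They are either eventually constant, or eventually contain more than $k$ points, and in the second case the sets of such polynomials are nested and compact. So a single $q$ works for all $r$.

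Restrict the operators to functions of the form $e^{i\xi\cdot s}$ times a function of the cell index $s$ with period $\ell\nu$. This gives finite matrices $A(\xi)$, $K(\xi)$, $Z(\xi)$ and $A_c(\xi)$, analytic in $\xi$. For small $\xi\ne0$, the matrices $A(\xi)$ and $A_c(\xi)$ are positive definite. Writing $P^\dagger$ for the adjoint, we have

$$P^\dagger q(K^{-1}PA)=I-XA,$$

where $X$ is a sum of products of analytic matrices and at most $k+1$ factors $A_c^{-1}$. The left side has $A$-norm at most $\frac12$. This holds on a dense set of $\xi$, and hence for all small $\xi\ne0$. If $e$ is the normalized constant vector, it follows that

$$\tfrac12\,e^TA^{-1}e\le\operatorname{Re}e^TXe\le\tfrac32\,e^TA^{-1}e . \tag{5.1}$$

The zero eigenvalue of $A(0)$ is simple. Second order perturbation theory gives $t^2e^TA(t\omega)^{-1}e\to1/\psi(\omega)$ as $t\to0$. Here the positive definite quadratic form $\psi(\omega)$ is the least energy per cell of a function $\omega\cdot s$ plus a periodic function.

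All $\beta_F$ lie in $[1,2]$, so $A_c$ lies between $\nu$ and $2\nu$ times the five-point Laplacian of the array. Therefore $\det A_c(\xi)=\phi(\xi)+O(|\xi|^3)$, where $\phi$ is a positive definite quadratic form with condition number at most 2.

The function $(\det A_c)^{k+1}\operatorname{Re}e^TXe$ is analytic at $\xi=0$. By (5.1), its leading term is a homogeneous polynomial $f$ of degree $2k$, and

$$\tfrac12\le f\psi\le\tfrac32\quad\text{on the ellipse }\phi=1 .$$

Choose linear coordinates in which the ellipse is the unit circle and $\psi=\psi_1\cos^2\theta+\psi_2\sin^2\theta$, with $\psi_1\le\psi_2$. Then $f$ is a trigonometric polynomial of degree at most $2k$, with $|f|\le3/(2\psi_1)$ and $f(0)\ge1/(2\psi_1)$. If $\psi_2\ge6\psi_1$, then $f\le1/(4\psi_1)$ where $\sin^2\theta=6\psi_1/\psi_2$. Bernstein's inequality $\max|f'|\le2k\max|f|$ now gives

$$k\ge\sqrt{\psi_2/\psi_1}\,/\,C .$$

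If $\psi_2<6\psi_1$, this is trivial. It remains to show that $\psi(1,1)/\psi(1,-1)\ge(\log\nu)/C$.

For $\omega=(1,-1)$, take a function of $s_1-s_2$ that is constant within distance $\nu$ of each multiple of $3\nu$, and has slope 3 elsewhere. It is constant on the highly conducting squares. Hence $\psi(1,-1)\le C$.

For $\omega=(1,1)$, the minimizer is unique up to a constant, so it increases by $2\nu$ under translation by $(\nu,\nu)$. Consider two consecutive highly conducting squares on a diagonal. If the minimizer oscillates by $\nu/2$ or more within the first, its energy there is at least $\nu^2(\nu/2)^2/(2\nu)=\nu^3/8$.

Otherwise, all its values on the second square exceed those on the first by at least $\nu$. The two squares are joined, through a square adjacent to both, by edge-disjoint L-shaped paths of lengths $2,4,\dots,2\nu$ around their common corner. These paths carry energy at least $\sum_{l=1}^\nu\nu^2/(2l)$.

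In either case there is energy at least $\nu^2(\log\nu)/C$ for each highly conducting square. There is one such square for every $3\nu^2$ cells, so $\psi(1,1)\ge(\log\nu)/C$. □

### 5.2 Inexact blocks

Theorem 1.1 relies on the upper clusters in (4.7) being narrow. A polylogarithmic bound survives when the blocks are only spectrally equivalent to ours.

**Corollary 5.2** *Let $K$ be the preconditioner constructed for Theorem 1.1, and suppose $\sigma^{-1}K\le\tilde K\le\sigma K$. If $\sigma\le1+\nu^{-1/2}$, then the bound of Theorem 1.1 holds for $\tilde K$. For any fixed $\sigma$, it holds with an additional factor $C_\sigma(\log\nu)^{2^d+1}$, where $C_\sigma$ depends only on $d$ and $\sigma$.*

Proof. Each eigenvalue changes by at most a factor $\sigma$. This settles the case $\nu<\nu_0$. For larger $\nu$, the first hypothesis preserves the form of (4.7). Under the second, apply Lemma 2.1 with $\rho=\sigma^2\nu^{2p+2}$, $D_0\le C\sigma\sqrt\Theta$ and $D\le C\sigma\log\rho$. □

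### 5.3 Parallel implementation

Since $K_j$ is a direct sum, so is its inverse. On a subdomain of color $k$,

$$K_j^{-1}=\nu^{2(p+1-k)}\,\mathcal E\Big(\bigoplus_vS_{jv}^{-1}\Big)\mathcal E^T+\frac1{2\alpha_j}\mathcal D\mathcal D^T+\frac1{\nu\alpha_j}\Delta_W^{-1}.$$

Here $S_{jv}$ is expressed in terms of boundary values, and $\Delta_W$ is the positive Dirichlet Laplacian on $W$.

The range of $\mathcal B$ may be taken to be supported on any $\dim T$ interior cells. One application of $K_j^{-1}$ then requires at most three Dirichlet solves on the cube, a bounded number of products with dense matrices of order $O(\nu^{d-1})$, and $O(\nu^d)$ further operations.

The deflation vectors, the coarse matrix and the communication pattern are those of [11]. Apart from the inner products, an iteration needs one exchange with the nearest neighbors and one gather of $m$ numbers.

## 6. Conclusions

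For cubic subdomains with piecewise constant coefficients, the effective condition number does not determine what subdomain deflation can achieve. For the Poisson equation its best order over all block diagonal preconditioners is $H/h$. Nevertheless, a suitable block diagonal preconditioner gives a bounded number of iterations for quasi-monotone coefficients, and $O(\sqrt{\log(H/h)})$ iterations for arbitrary jumps, uniformly in the number of subdomains. The latter order is optimal among periodic preconditioners in two dimensions.

These results are asymptotic. The constant obtained from Lemma 2.1 is large, the blocks are strongly graded, and we give neither a rounding error analysis nor numerical experiments. Extending the construction to unstructured meshes would require a replacement for the orthogonal splitting of Section 3.2.
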